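# Functional Gradient Boosting for Residual-like Networks at the Minimax Rate 1/(γn)

Claude

*Autonomous unpublished manuscript*

## Abstract

Nitanda and Suzuki (2020) proved a depth-independent generalization bound for residual-like networks trained by functional gradient boosting. For $n$ examples, $c$ classes and margin $\gamma$, its estimation term has order $c^3/(\gamma\sqrt n)$. The best general margin bounds now give order $1/(\gamma^2n)$, which is optimal for halfspaces and for generic boosting. In this paper, we show that these networks admit a polynomially better rate. For analytic activations such as the sigmoid, the same method with a temperature and a constant step size has error $\tilde O(\min\{\sqrt c/\gamma,\,1/\gamma^2\}/n)$, independently of depth, width and input dimension. The proof represents all networks in a single $\ell_1$-ball over square-summable features and applies a discrepancy argument. Lower bounds match up to logarithms, and for fixed $c$ a vote of such networks attains the exact minimax order $1/(\gamma n)$. Finally, we show that for general Lipschitz activations the optimal margin exponent is $2$.

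## 1 Introduction

A residual network can be built one block at a time by treating each block as a weak learner. Nitanda and Suzuki (2020) analyzed such a method, ResFGB-FW, assuming that a norm-bounded shallow network separates the sample with margin $\gamma$. With norm parameters suppressed, their main result (Corollary 1) bounds the classification error at depth $T$, with probability $1-\rho$, by

$$
(1+e^{\delta})\Big((c-1)e^{-\gamma}+\frac{C_0}{T+t_0}\Big)+O\Big(\frac{c^3(1+1/\gamma)}{\delta\sqrt n}\Big)+\sqrt{\frac{\log(1/\rho)}{2n}}. \tag{1}
$$

Here $\delta>0$ is free, $t_0$ is a step-size offset and $C_0$ is an optimization constant. The first term does not vanish as $n,T\to\infty$. Rescaling the logits removes this floor but leaves an estimation term of order $c^3/(\gamma\sqrt n)$.

General margin theory suggests replacing this term by $1/(\gamma^2n)$. We show that one can go further, by using three features of the original model together: inputs are bounded in Euclidean norm, hidden weights are bounded in $\ell_1$-norm, and the model's standard activation, the sigmoid, is analytic. No further assumption on the distribution is needed.

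### Contributions

- For analytic activations, we prove a margin bound whose complexity term is linear in the inverse margin. It has no dependence on depth, width or dimension (Theorem 1).
- Under the assumptions of Nitanda and Suzuki (2020), ResFGB-FW with a temperature and a constant step has error $\tilde O(1/(\gamma^2n))$ for every Lipschitz activation. For analytic activations it also has error $\tilde O(\sqrt c/(\gamma n))$. Voting removes the logarithm of $n$ (Corollary 1).
- We prove lower bounds for all learners (Theorem 3). The rate $\sqrt c/(\gamma n)$ is optimal up to $\log^2(4c)$, and it fails for the ReLU. The constant in front of it must in general be exponential in the squared weight norm.

### Related Work

Huang et al. (2018) and Nitanda and Suzuki (2018) introduced boosting analyses of residual networks. Zozoulenko et al. (2025) developed a random-feature version.

The optimistic bounds of Srebro et al. (2010) and Reeve and Kabán (2020) turn a Rademacher complexity of order $n^{-1/2}$ into an error $\tilde O(1/(\gamma^2n))$. For a binary base class of VC dimension $v$, the optimal boosting rate is $v/(\gamma^2n)$ (Larsen and Ritzert, 2022). Høgsgaard (2026) showed that AdaBoost loses exactly one logarithm.

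Alon, Gonen, Hazan and Moran (2021) used discrepancy to obtain smaller margin exponents for simple base classes. The closest recent work is that of da Cunha, Larsen and Zou (2026), who obtain complexity $\tilde\Theta(\sqrt d/\gamma)$ for decision stumps in dimension $d\le\gamma^{-2}$. That gain disappears in higher dimension, whereas ours holds in every dimension. Shattering by linear functionals was studied by Mendelson and Schechtman (2004). Karnin and Liberty (2019) gave dimension-dependent discrepancy bounds for analytic functions of inner products.

Zhang et al. (2016) and Vardi et al. (2022) expand smooth activations in power series and obtain Hilbert-space-type bounds, which have margin exponent $2$. Our expansion combines piecewise Taylor series, used for networks in fixed dimension by Kohler (2025), with the anchored decomposition (Kuo et al., 2010).

We also adapt four known arguments: Gluskin's (1989) partial coloring method, the halving argument of Alon, Hanneke, Holzman and Moran (2021), Høgsgaard's small ghost sample, and Hanneke's (2016) voting scheme. The new ingredients are the depth- and dimension-free expansion, the resulting capacity bound, and the lower-bound constructions.

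## 2 Preliminary

### 2.1 Problem setting

Let $\mathcal X=\{x\in\mathbb R^d:\|x\|_2\le\Lambda\}$ and $\mathcal Y=\{1,\dots,c\}$ with $c\ge2$. The sample $(x_i,y_i)_{i=1}^n$ is drawn independently from $\nu$, and $\nu_n$ is its empirical measure. For $f:\mathcal X\to\mathbb R^c$, put

$$
m_f(x,y)=f_y(x)-\max_{y'\ne y}f_{y'}(x),\qquad \operatorname{err}(f)=\nu[m_f\le0].
$$

We write $\mathbf 1_j$ for a standard basis vector and $C$ for absolute constants. Suprema and selection rules are assumed measurable.

### 2.2 Network architecture

The activation $\sigma$ is always $1$-Lipschitz. Let $\mathcal N(a,b)$ be the set of finite sums

$$
z\mapsto\sum_j u_j\,\sigma(g_j^\top z),\qquad \sum_j\|u_j\|_2\le a,\quad \|g_j\|_1\le b .
$$

Outputs lie in $\mathbb R^d$ unless stated otherwise.

**Definition 1.** Fix $a_1,b_1,b_2,\Sigma_w>0$ and put $a_2=1/(2b_2)$. The class $\mathcal F$ consists of all $w^\top\phi_T$ with $T\ge1$, $w\in\mathbb R^{d\times c}$ and $\|w\|_{\rm op}\le\Sigma_w$, where

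$$
\phi_0=\mathrm{id},\qquad \phi_{t+1}=(1-\eta_t)\phi_t+\eta_t\bar\iota_t,\qquad \bar\iota_t=\iota_{1,t}+\iota_{2,t}\circ\phi_t .
$$

Here $\iota_{i,t}\in\mathcal N(a_i,b_i)$, $\eta_0=1$ and $\eta_t\in[0,1]$.

Proposition 3 will show that ResFGB-FW produces networks in this class. Set

$$
M=\Lambda+2a_1b_1\Lambda+2(a_1+a_2)|\sigma(0)|,\qquad B=\Sigma_wM .
$$

The numbers $H_1=|\sigma(0)|+b_1\Lambda$ and $H_2=|\sigma(0)|+b_2M$ satisfy $a_1H_1+a_2H_2\le M$. Induction therefore gives

$$
\|\phi_t(x)\|_2\le M,\qquad \|\bar\iota_t(x)\|_2\le M\qquad(x\in\mathcal X). \tag{2}
$$

The faster rate uses the following condition.

**Assumption 1 (Analytic activation).** The function $\sigma$ is smooth, and for some $\tau>0$ we have $\sup_{\mathbb R}|\sigma^{(k)}|\le k!\,\tau^{k-1}$ for all $k\ge1$.

By Cauchy's estimates, this holds whenever $\sigma'$ extends to a bounded holomorphic function on a strip around $\mathbb R$. Examples are the sigmoid (with $\tau=1/2$), $\tanh$ and softplus. Under Assumption 1, put

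$$
L=1+6a_1b_1,\qquad r=\frac1{3\tau\max\{b_1,Lb_2\}},\qquad Q=\Sigma_w(M+Lr)\,e^{196\Lambda^2/r^2}.
$$

If Assumption 1 fails, put $Q=\infty$. Neither $B$ nor $Q$ depends on $d$, $c$, the depth or the widths.

### 2.3 Generalization bound

For $0<\delta\le B$, define

$$
D(\delta)=\log^2(4c)\,\min\Big\{\frac{B^2}{\delta^2},\ \frac{\sqrt c\,Q}{\delta}\Big\}\ \ge 1 .
$$

**Theorem 1.** *With probability at least $1-\rho$, simultaneously for all $f\in\mathcal F$ and $\delta\in(0,B]$,*

$$
\operatorname{err}(f)\le C\Big(\nu_n[m_f<\delta]+\frac{D(\delta)\log(e+n/D(\delta))+\log(1/\rho)}{n}\Big).
$$

All proofs are given in the appendix.

## 3 Capacity of Residual-like Networks

Theorem 1 rests on one linear representation shared by the whole class.

**Proposition 1.** *Under Assumption 1, there are countably many functions $\Phi_j$ with $\sum_j\Phi_j(x)^2\le1$ on $\mathcal X$ such that every $f\in\mathcal F$ can be written as*

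$$
f=\sum_jv_j\Phi_j,\qquad v_j\in\mathbb R^c,\qquad\sum_j\|v_j\|_2\le Q .
$$

The coefficients are summable and the features are square-summable. A Rademacher bound does not exploit this combination, because a randomly signed sum of $m$ feature vectors can have a coordinate of size $\sqrt m$. However, shattering must withstand every choice of weights. Partial coloring supplies weights of total magnitude $\Omega(m)$ for which all coordinates are $O(1)$.

Call triples $(x_i,y_i,y_i')_{i=1}^m$ with $y_i\ne y_i'$ *$\delta$-shattered* if, for every $I\subseteq[m]$, some $f\in\mathcal F$ makes $f_{y_i}(x_i)-f_{y_i'}(x_i)$ at most $0$ on $I$ and at least $\delta$ off $I$. Let $V(\delta)$ be the largest such $m$.

**Proposition 2.** $V(\delta)\le\min\{308\,B^2/\delta^2,\ 23\sqrt c\,Q/\delta\}$.

## 4 Functional Gradient Boosting with a Temperature

Let $l(\zeta,y)=\log\sum_{y'}e^{\zeta_{y'}-\zeta_y}$ be the logistic loss. The last layer $w$ satisfies $\|w\|_{\rm op}\le\Sigma_w$ and may have been fitted to the sample. For an inverse temperature $\lambda>0$, put

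$$
\mathcal R(\phi)=\frac1n\sum_i l(\lambda w^\top\phi(x_i),y_i).
$$

Let $\mathcal K_1,\mathcal K_2$ be classes of embeddings.

**Algorithm 1.** Start from $\phi_0=\mathrm{id}$, with $\eta_0=1$ and $\eta_t\in[0,1]$. For $t=0,\dots,T-1$:

1. Compute $\pi_i=\operatorname{softmax}(\lambda w^\top\phi_t(x_i))$ and the functional gradient $\nabla_i=\lambda w(\pi_i-\mathbf 1_{y_i})$.
2. Select $e_1\in\mathcal K_1$ and $e_2\in\mathcal K_2$ satisfying (A2) below.
3. With $Z=\|n^{-1}\sum_i\nabla_ie_1(x_i)^\top\|_F$, set
$$
A_1=-\frac1{nZ}\sum_i\nabla_ie_1(x_i)^\top,\qquad A_2=-\frac1{nZ}\sum_i\nabla_ie_2(\phi_t(x_i))^\top .
$$
4. Set $\bar\iota_t=A_1e_1+A_2e_2\circ\phi_t$ and $\phi_{t+1}=(1-\eta_t)\phi_t+\eta_t\bar\iota_t$.

Return $f_T=w^\top\phi_T$.

For $\lambda=1$ and $\eta_t=2/(t+2)$, this is ResFGB-FW with $t_0=2$. We change only $\lambda$ and the step sizes.

## 5 Convergence Analyses

Write $\langle\nabla,\xi\rangle=n^{-1}\sum_i\nabla_i^\top\xi(x_i)$.

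**Assumption 2.**

**(A1)** $\mathcal K_1=\mathcal N(a_1,b_1)$ and $\mathcal K_2=\mathcal N(\Lambda_2^F,b_2)$, with any output dimension. We have $\|e(z)\|_2\le\sqrt K$ for $e\in\mathcal K_2$ and $\|z\|_2\le M$. Also, $\Lambda_2^Fb_2\le\gamma/(8\Sigma_w\sqrt K)$.

**(A2)** In each round, with $S_t=\sup_{\xi\in\mathcal N(a_1,b_1)}\langle\nabla,\xi\rangle$,
$$
Z=-\langle\nabla,A_1e_1\rangle\ge S_t/2,\qquad-\langle\nabla,\bar\iota_t\rangle\ge S_t .
$$

**(A3)** Some $\psi\in\mathcal N(a_1,b_1)$ has $m_{w^\top\psi}(x_i,y_i)\ge\gamma>0$ for all $i$.

**Remark.** These conditions follow from the hypotheses of Corollary 1 of Nitanda and Suzuki (2020). In their notation, $a_1=\Lambda_1^F$, $b_i=\Lambda_i^G$ and $\mathcal N(a_1,b_1)=\operatorname{conv}(D_{\mathcal K_1})$. Condition (A3) implies $\gamma\le\sqrt2\,\Sigma_wa_1H_1\le B$. When discussing rates, we hold the parameters of Definition 1 fixed and choose $\Lambda_2^F$ to satisfy (A1).

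**Proposition 3.** *Under Assumption 2, $f_T\in\mathcal F$ for every $T\ge1$ and $\lambda>0$.*

**Global convergence.** A constant step gives geometric convergence to a level set by the temperature.

**Theorem 2 (Convergence rate).** *Under Assumption 2, if $\eta_t=\eta\le\min\{1,\gamma/(16\lambda B^2)\}$ for $t\ge1$, then*

$$
\mathcal R(\phi_T)\le c\,e^{-\lambda\gamma/2}+(\log c+2\lambda B)\,e^{-\eta(T-1)} .
$$

**Generalization bound.** We use the parameters

$$
\lambda=\frac{4\log(8nc)}\gamma,\qquad\eta=\frac\gamma{16\lambda B^2},\qquad T\ge1+\frac1\eta\log\big(64n^2c(\log c+2\lambda B)\big). \tag{3}
$$

Thus depth $\tilde O(B^2/\gamma^2)$ suffices, and every greater depth is allowed.

**Corollary 1 (Main result).**

*(i) With probability at least $1-\rho$, whenever Assumption 2 holds, Algorithm 1 with parameters (3) satisfies*

$$
\operatorname{err}(f_T)\le C\,\frac{D(\gamma)\log(e+n/D(\gamma))+\log(1/\rho)}n .
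$$

*The margin $\gamma$ may depend on the sample. Under Assumption 1, $D(\gamma)\le Q\sqrt c\,\log^2(4c)/\gamma$.*

*(ii) Fix $w$ and $\gamma$, and suppose some $\psi\in\mathcal N(a_1,b_1)$ has $m_{w^\top\psi}\ge\gamma$ almost surely. Assume (A1), and let a deterministic rule select embeddings satisfying (A2). Then a plurality vote of at most $n^{\log_43}$ runs on subsamples has, with probability at least $1-\rho$, error at most*

$$
C\,\frac{D(\gamma)+\log(1/\rho)}n .
$$

**Remark.** The gain also applies to unmodified ResFGB-FW with $t_0=2$. For that algorithm, Nitanda and Suzuki (2020, Theorem 2 and the discussion following it) show that $\mathcal R(\phi_T)\le(c-1)e^{-\gamma}+C_0/(T+2)$. When $\lambda=1$, we have $\nu_n[m_{f_T}<\delta]\le2e^\delta\mathcal R(\phi_T)$. Theorem 1 therefore retains the first term of (1), up to an absolute factor, and replaces the other two by $\tilde O(D(\delta)/n)$.

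**Optimality.** Let $w=\Sigma_w(I_c,0)^\top$ be known to the learner. Consider all distributions for which some $\psi\in\mathcal N(a_1,b_1)$ has margin at least $\gamma$ almost surely. Let $\mathfrak M(n,\gamma)$ be the minimax expected classification error over these distributions, with arbitrary learners allowed, and take the supremum over $d\ge c$.

**Theorem 3 (Lower bounds).** *We have $\mathfrak M(n,\gamma)\ge\frac1{16}\min\{1,N/n\}$ in each case below. The constant $\kappa>0$ depends only on $\sigma,a_1,b_1,\Lambda,\Sigma_w$.*

*(a) If $\sigma'(0)$ exists and is nonzero, and $\gamma\sqrt c\,\log^{3/2}(4c)\le\kappa$, one may take $N=\kappa\sqrt c/\gamma$.*

*(b) If $c=2$, $\sigma(u)=\max\{u,0\}$ on $[-1,1]$, and $\gamma\le\kappa$, one may take $N=\kappa\gamma^{-2}/\log^5(1/\gamma)$.*

*(c) There is an activation satisfying Assumption 1 with $\tau=8$ and the following property. If $c=2$ and $R=b_1\Lambda\ge36$, then for some $\gamma>0$ one may take*
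$$
N=\frac{\Sigma_wa_1}{16\gamma}\exp\big(0.09\lfloor(R/36)^2\rfloor\big).
$$

Combine (a) with Corollary 1(ii), integrated over $\rho$. For the sigmoid, $\tanh$ and softplus, with $c$ and the norm parameters fixed and $\gamma$ small, this gives

$$
\mathfrak M(n,\gamma)=\Theta\Big(\min\Big\{1,\frac1{\gamma n}\Big\}\Big).
$$

If $c$ exceeds the range in (a), using a subset of the labels gives $N=\Omega(\gamma^{-2}/\log^{3/2}(1/\gamma))$. Both branches of $D(\gamma)$ are therefore optimal up to logarithms.

Part (b) includes the bounded activation $\min\{1,\max\{u,0\}\}$, so Assumption 1 cannot be dropped. Part (c) shows that a bound proportional to $1/\gamma$, valid at all margins, needs a coefficient $\exp(\Omega(R^2))$ in general. Our $Q$ has this exponential order when $Lb_2\le b_1$.

## 6 Conclusion

We have determined the minimax dependence on sample size and margin in the model of Nitanda and Suzuki (2020). For its standard activation the order is $1/(\gamma n)$. One boosted network of any sufficiently large depth attains it up to one logarithm, and a vote attains it exactly.

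Three limitations remain. The constant $Q$ is large and has not been optimized, so the linear branch of $D$ takes over only at small margins. A factor $\log^2(4c)$ separates the upper and lower bounds on that branch. As in the original analysis, (A2) assumes that the block subproblems can be solved, so we make no claim about running time.

# Appendix

## A Proof of Proposition 1

**Step 1: derivatives.** For a smooth scalar- or vector-valued function $h$ on $\mathbb R^d$, define the seminorm

$$
[h]=\sum_{\alpha\ne0}\frac{r^{|\alpha|}}{\alpha!}\sup_{x\in\mathbb R^d}\|\partial^\alpha h(x)\|_2 .
$$

For scalar $u$, consider the formal series $U(s)=\sum_{\alpha\ne0}s^\alpha\sup|\partial^\alpha u|/\alpha!$. By the chain rule and Assumption 1, the nonconstant part of the Taylor series of $\sigma\circ u$ at any point is dominated coefficientwise by $\sum_{k\ge1}\tau^{k-1}U(s)^k$. This majorant does not depend on the point. Evaluating it at $s=(r,\dots,r)$ gives

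$$
\tau[u]\le\tfrac13\quad\Longrightarrow\quad[\sigma\circ u]\le\tfrac32[u]. \tag{4}
$$

We claim that $[\phi_t]\le Lr$ for $t\ge1$. First, $[g^\top\phi_0]=r\|g\|_1$. Hence $[g^\top\phi_t]\le b_2Lr$ for all $\|g\|_1\le b_2$ when $t=0$. The same holds at any $t\ge1$ for which the claim is true, because $\|g\|_2\le\|g\|_1$. For such $t$, the choice of $r$ lets us apply (4) to both branches:

$$
[\bar\iota_t]\le\tfrac32\big(a_1b_1r+a_2b_2Lr\big)=\big(\tfrac32a_1b_1+\tfrac34L\big)r\le Lr .
$$

Since $\phi_1=\bar\iota_0$ and later updates are convex combinations, the claim follows by induction. With (2), every $f\in\mathcal F$ satisfies

$$
\|f(0)\|_2+[f]\le\Sigma_w(M+Lr). \tag{5}
$$

**Step 2: one variable.** For $m\in\mathbb Z$, let $I_m=[m-\frac12,m+\frac12)$. Define $\chi_{0,0}\equiv1$. For all other $(m,k)\in\mathbb Z\times\mathbb Z_{\ge0}$, define

$$
\chi_{m,k}(s)=2^{|m|}(s-m)^k\,\mathbb I[s\in I_m].
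$$

Associate with these features the functionals

$$
\ell_{0,0}h=h(0),\qquad \ell_{m,0}h=2^{-|m|}\int_0^mh'\quad(m\ne0),\qquad \ell_{m,k}h=2^{-|m|}\frac{h^{(k)}(m)}{k!}\quad(k\ge1).
$$

Every functional other than $\ell_{0,0}$ has the form $\frac1{j!}\int h^{(j)}d\mu$, of order $j=\max\{k,1\}$. The total variations of the measures of order $1$ sum to $\sum_m(1+|m|)2^{-|m|}=7$. For each order $j\ge2$ they sum to $3$. In both cases the sum is at most $7^j$.

The features satisfy

$$
\sum_{m,k}\chi_{m,k}(s)^2\le e^{8s^2}. \tag{6}
$$

Indeed, on $I_0$ the sum is $(1-s^2)^{-1}\le e^{2s^2}$. On $I_m$ with $m\ne0$, it is at most $1+\frac434^{|m|}\le e^{2|m|}\le e^{8s^2}$.

**Step 3: tensor products.** Put $h(s)=f(rs/7)$. Since $[f]<\infty$, the sums $\sum_{|\alpha|=k}\sup\|\partial^\alpha h\|_2/\alpha!$ are summable over $k\ge1$. By Taylor's theorem, the series of $h$ at $m\in\mathbb Z^d$ converges absolutely to $h$ on $\prod_lI_{m_l}$.

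In each Taylor term, consider the coordinates $l$ with $\alpha_l=0$ and $m_l\ne0$. In each of them, replace evaluation at $m_l$ by evaluation at $0$ plus $\int_0^{m_l}\partial_l$. We obtain

$$
h(s)=\sum_{\mathbf j}(\ell_{j_1}\otimes\dots\otimes\ell_{j_d})(h)\prod_{l=1}^d\chi_{j_l}(s_l),
$$

where each $j_l$ ranges over pairs $(m,k)$. Grouping the functionals by their multi-order $\alpha$ gives

$$
\sum_{\mathbf j}\|(\ell_{j_1}\otimes\dots\otimes\ell_{j_d})h\|_2\le\|h(0)\|_2+\sum_{\alpha\ne0}\frac{7^{|\alpha|}}{\alpha!}\sup\|\partial^\alpha h\|_2=\|f(0)\|_2+[f].
$$

By (6), the squares of the product features at $s=7x/r$ sum to at most $e^{8\|s\|_2^2}\le e^{392\Lambda^2/r^2}$. Divide the features by $e^{196\Lambda^2/r^2}$, multiply the coefficients by the same number, and use (5). ∎

## B Proof of Proposition 2

Let $m\ge1$ triples be $\delta$-shattered, and put $q_i=\mathbf 1_{y_i}-\mathbf 1_{y_i'}$. For $\beta\in\mathbb R^m$, subtract the witness for $I=\{i:\beta_i>0\}$ from the witness for its complement. This gives

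$$
\sup_{f\in\mathcal F}\Big|\sum_i\beta_iq_i^\top f(x_i)\Big|\ge\frac\delta2\|\beta\|_1. \tag{7}
$$

### B.1 Analytic activations

**Lemma 1 (Partial coloring, after Gluskin).** *If $z_1,\dots,z_m\in\ell_2$ have norm at most $1$, then some $\beta$ satisfies $\|\beta\|_1\ge m/4$ and $\|\sum_i\beta_iz_i\|_\infty\le2$.*

*Proof.* A standard normal variable $g$ satisfies $\mathbb P(|g|\le u)\ge e^{-2/u^2}$ for all $u>0$. For $u\ge\sqrt2$, this follows from Chebyshev's inequality. For $u<\sqrt2$, concavity gives the lower bound $(u/\sqrt2)e^{-1}$, which suffices because $y-1\ge\frac12\log y$ for $y=2/u^2\ge1$.

Let $\beta$ be standard Gaussian. The coordinates of $\sum_i\beta_iz_i$ have variances $s_j^2$ with $\sum_js_j^2\le m$. Šidák's inequality states that centered jointly Gaussian variables satisfy $\mathbb P(\forall j:|\xi_j|\le u)\ge\prod_j\mathbb P(|\xi_j|\le u)$. Thus

$$
\mathbb P\Big(\Big\|\sum_i\beta_iz_i\Big\|_\infty\le2\Big)\ge\prod_je^{-s_j^2/2}\ge e^{-m/2}.
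$$

On the other hand, bounding the Gaussian density by its maximum gives

$$
\mathbb P(\|\beta\|_1\le m/4)\le(2\pi)^{-m/2}\frac{(m/2)^m}{m!}\le\Big(\frac e{2\sqrt{2\pi}}\Big)^m<e^{-m/2}.
$$

So the first event is not contained in the second. ∎

Apply the lemma to $z_i=(\Phi_j(x_i)q_{i,y}/\sqrt2)_{j,y}$. Proposition 1 gives $\sum_{j,y}|v_{j,y}|\le\sqrt c\,Q$, so the left side of (7) is at most $2\sqrt{2c}\,Q$. The right side is at least $\delta m/8$. Hence $m\le23\sqrt c\,Q/\delta$.

### B.2 Lipschitz activations

Let $\beta$ be standard Gaussian and put $W(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\sum_i\beta_ih(x_i)$. The Sudakov–Fernique inequality says that a centered Gaussian process with smaller $L_2$ increments has a smaller expected supremum. In particular, $W(\sigma\circ\mathcal H)\le W(\mathcal H)$.

If all $h\in\mathcal H$ satisfy $|h|\le H$, then

$$
\mathbb E\sup_h\Big|\sum_i\beta_ih(x_i)\Big|\le W(\mathcal H)+H\sqrt m, \tag{8}
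$$

$$
\mathbb E\sup_{h,\ \|u\|_2\le1}\sum_i\beta_i(u^\top q_i)h(x_i)\le2W(\mathcal H)+2H\sqrt m. \tag{9}
$$

For (8), the supremum is the maximum of two variables with mean $W(\mathcal H)$. Each has variance at most $H^2m$ by the Gaussian Poincaré inequality. Now use $\max\{a,b\}=(a+b+|a-b|)/2$. For (9), apply Sudakov–Fernique with the comparison process $2\sum_i\beta_ih(x_i)+\sqrt2H\sum_i\beta_i'u^\top q_i$, where $\beta'$ is an independent copy of $\beta$.

Let $\Gamma_t$ be the expected supremum of $|\sum_i\beta_i\phi_s(x_i)_l|$ over all networks, all $s\le t$ and all coordinates $l$. Then $\Gamma_0\le\Lambda\sqrt m$. Every $\phi_s$ with $s\ge1$ is a convex combination of earlier blocks. Hence (8) yields

$$
\Gamma_{t+1}\le\Gamma_0+a_1(b_1\Gamma_0+H_1\sqrt m)+a_2(b_2\Gamma_t+H_2\sqrt m)\le2M\sqrt m+\Gamma_t/2 .
$$

Thus $\Gamma_t\le4M\sqrt m$ for all $t$. By (9), applied to both branches, the expectation of the left side of (7) is at most

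$$
2\Sigma_w\big(a_1b_1\Lambda+a_1H_1+4a_2b_2M+a_2H_2\big)\sqrt m\le7B\sqrt m .
$$

Since $\mathbb E\|\beta\|_1=m\sqrt{2/\pi}$, we get $m\le308B^2/\delta^2$. ∎

## C Proof of Theorem 1

Fix $\delta$. Given a list of labeled points, call an index set $I$ *realized* if some $f\in\mathcal F$ has margin at most $0$ on $I$ and at least $\delta$ off $I$.

**Lemma 2.** *If all subsets of $m$ labeled points are realized, then $m\le12V(\delta)\log^2(4c)$.*

*Proof.* We adapt the halving argument of Alon, Hanneke, Holzman and Moran (2021). Encode a witness $f$ for $I$ by a word in $\mathcal Y^m$. Its $i$th letter is $y_i$ for $i\notin I$. For $i\in I$, it is a label $y'\ne y_i$ with $f_{y'}(x_i)\ge f_{y_i}(x_i)$.

For a set $\mathcal W$ of these words, let $s(\mathcal W)$ count the pairs $(J,(y_j')_{j\in J})$, with $y_j'\ne y_j$, such that the restriction of $\mathcal W$ to $J$ contains $\prod_{j\in J}\{y_j,y_j'\}$. Every such $J$ has size at most $V=V(\delta)$. So for nonempty $\mathcal W$,

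$$
1\le s(\mathcal W)\le\Xi(V),\qquad \Xi(u):=\sum_{j\le u}\binom mjc^j .
$$

Let $\mathcal W_{i,y}$ consist of the words in $\mathcal W$ whose $i$th letter is $y$. For $y'\ne y_i$,

$$
s(\mathcal W)\ge s(\mathcal W_{i,y_i})+s(\mathcal W_{i,y'}),
$$

because pairs counted on the right omit $i$, and a pair counted twice can be extended by $(i,y')$.

To encode $I$, start with all the words and scan $i=1,\dots,m$. Guess $i\notin I$ if $s(\mathcal W_{i,y_i})>s(\mathcal W)/2$, and otherwise guess $i\in I$. After a wrong guess, record $i$ and the true letter $y$, and replace $\mathcal W$ by $\mathcal W_{i,y}$. Each wrong guess at least halves $s$, and the record determines $I$. Therefore $2^m\le\Xi(u)$ with $u=\log_2\Xi(V)$.

For $0<\theta\le1$, we have $\Xi(u)\le(c/\theta)^ue^{\theta m}$. Put $\ell=\log(4c)$. Taking $\theta=1/4$ gives $m\le2.26\,u\ell$. Taking $\theta=1/(8\ell)$ in the bound for $\Xi(V)$ gives $u\log2\le2V\ell+m/(8\ell)$. Together these imply $m\le6.53V\ell^2+0.41m$, which proves the lemma. ∎

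By Proposition 2 and Lemma 2, the realized subsets of any list have VC dimension at most $G=3696D(\delta)$. Put

$$
k=\lceil G\log(e+n/G)+\log(1/\rho)\rceil .
$$

We show that, with probability $1-\rho$, for all $j\ge0$, every $f$ with at most $j$ sample margins below $\delta$ has error at most $\varepsilon_j=8e^6(j+k)/n$. Only the case $j+k\le n/8$ needs proof. In that case $(en/G)^G\le e^{2k}$. By Sauer's lemma, a list of at most $n$ points has at most $e^{2k}$ realized subsets. Also $n\le(en/G)^G\le e^{2k}$.

Fix $j$, and let $E_j$ be the event that the assertion fails for this $j$. Set $N=\lfloor nk/(4(j+k))\rfloor$. Then $nk/(8(j+k))\le N\le n/4$. Let $p$ be the probability that some $f$ with error above $\varepsilon_j$ has margin at least $\delta$ on $N$ independent examples.

Following Høgsgaard (2026), draw $k$ further examples. With probability at least $p\varepsilon_j^k$, they form a realized subset of the $N+k$ examples. Exchangeability gives

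$$
p\,\varepsilon_j^k\le\frac{e^{2k}}{\binom{N+k}k}\le e^{2k}(k/N)^k .
$$

Since $\varepsilon_j\ge e^6k/N$, we obtain $p\le e^{-4k}$.

On $E_j$, fix a witness. A uniformly random $N$-subset of the sample avoids all its margin violations with probability at least

$$
(1-2N/n)^j\ge e^{-4Nj/n}\ge e^{-k}.
$$

Unconditionally, this subset is an independent sample of size $N$. Hence $\mathbb P(E_j)\le e^kp\le e^{-3k}$. A union bound over $j$ gives failure probability at most $e^{-k}\le\rho$.

It remains to make the bound uniform in $\delta$. For each integer $i\ge D(B)$, choose $\delta_i$ with $D(\delta_i)=i$ and apply the result with confidence parameter $2^{-i}\rho$. Given $\delta$, take $i=\lceil D(\delta)\rceil$. Then $\delta_i\le\delta$ and $i\le2D(\delta)$, so only the absolute constant changes. ∎

## D Proofs of the Convergence Results

In a given round, put $p_i=1-\pi_{i,y_i}$ and $P=n^{-1}\sum_ip_i>0$. By (A3), $\langle\nabla,\psi\rangle\le-\lambda\gamma P$. Since $\mathcal N(a_1,b_1)$ is symmetric, (A2) implies

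$$
Z\ge\lambda\gamma P/2,\qquad\langle\nabla,\bar\iota_t\rangle\le-\lambda\gamma P. \tag{10}
$$

**Proof of Proposition 3.** We have $\|A_1\|_F=1$, so $A_1e_1\in\mathcal N(a_1,b_1)$. Inductively, (2) holds for $\phi_t$. Since $\|\nabla_i\|_2\le\sqrt2\lambda\Sigma_wp_i$, inequality (10) gives $\|A_2\|_F\le2\sqrt2\,\Sigma_w\sqrt K/\gamma$. By (A1), $\|A_2\|_F\Lambda_2^F\le1/(2b_2)$. Thus $A_2e_2\in\mathcal N(a_2,b_2)$. ∎

**Proof of Theorem 2.** For $t\ge1$, put

$$
\Delta_{i,y}=\lambda(\mathbf 1_y-\mathbf 1_{y_i})^\top w^\top(\bar\iota_t-\phi_t)(x_i).
$$

Then $\Delta_{i,y_i}=0$, $|\Delta_{i,y}|\le2\sqrt2\lambda B$ and $\eta|\Delta_{i,y}|\le1$. Use $\log u\le u-1$, and $e^u\le1+u+u^2$ for $|u|\le1$. The change in the $i$th loss is

$$
\log\sum_y\pi_{i,y}e^{\eta\Delta_{i,y}}\le\eta\sum_y\pi_{i,y}\Delta_{i,y}+8\eta^2\lambda^2B^2p_i .
$$

Average over $i$, and apply (10) and $8\eta\lambda B^2\le\gamma/2$:

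$$
\mathcal R(\phi_{t+1})\le\mathcal R(\phi_t)-\eta\langle\nabla,\phi_t\rangle-\eta\lambda\gamma P/2 .
$$

Let $\mathsf H$ denote Shannon entropy. The definition of softmax gives $\langle\nabla,\phi_t\rangle=\mathcal R(\phi_t)-n^{-1}\sum_i\mathsf H(\pi_i)$. Jensen's inequality gives $\mathsf H(\pi_i)-sp_i\le\log(1+(c-1)e^{-s})\le ce^{-s}$. With $s=\lambda\gamma/2$, we obtain

$$
\mathcal R(\phi_{t+1})\le(1-\eta)\mathcal R(\phi_t)+\eta\,ce^{-\lambda\gamma/2}.
$$

Iterate from $\mathcal R(\phi_1)\le\log c+2\lambda B$. ∎

**Proof of Corollary 1(i).** By Theorem 2 and (3), $\mathcal R(\phi_T)\le1/(32n^2c)$. A sample point with margin below $\gamma/4$ would contribute at least $n^{-1}\log(1+1/(8nc))\ge1/(16n^2c)$. Hence all sample margins are at least $\gamma/4$. Apply Theorem 1, using Proposition 3 and $D(\gamma)\le D(\gamma/4)\le16D(\gamma)$. ∎

**Proof of Corollary 1(ii).** We use Hanneke's scheme, as Larsen and Ritzert (2022) did for binary boosting. After discarding at most three quarters of the sample, assume that $n$ is a power of $4$.

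Define a list of subsamples $\mathcal S(S;S')$ recursively. If $|S|=1$, it contains only $S\cup S'$. Otherwise split $S$ into equal blocks $S_0,\dots,S_3$ and concatenate the three lists

$$
\mathcal S\Big(S_0;\ S'\cup\bigcup_{j\in\{1,2,3\}\setminus\{i\}}S_j\Big),\qquad i=1,2,3 .
$$

Run Algorithm 1 on each subsample, with parameters (3) for its size. Each resulting network has margin at least $\gamma/4$ on its subsample.

Put $\Delta=D(\gamma)+\log(1/\rho)$. Let $E$ be the set of labeled points on which at least half of the networks have nonpositive margin. We claim that $\nu(E)\le C_1\Delta/n$ with probability $1-\rho$, for a large absolute constant $C_1$. We prove this by induction on $n=|S|$, for all $\rho$ and every fixed $S'$ on which $\psi$ has margin $\gamma$. It is trivial for $n\le C_1$.

Let $E_i$ be the corresponding set for branch $i$. It is independent of $S_i$. By induction, with probability $1-\rho/9$,

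$$
\mu:=n\nu(E_i)/4\le4C_1\Delta .
$$

Suppose $\mu>100\Delta$. By Chernoff's bound, with probability $1-\rho/9$ the block $S_i$ has between $\mu/2$ and $2\mu$ points in $E_i$. Conditionally on their number, these points are independent draws from $\nu(\cdot\mid E_i)$. Every network $f$ in the other two branches has margin at least $\gamma/4$ on them. Apply Theorem 1 to this conditional distribution, noting that $x\mapsto x\log(e+a/x)$ is increasing. With probability $1-\rho/9$, all these networks satisfy

$$
\nu(E_i\cap\{m_f\le0\})\le C\log(e+8C_1)\,\Delta/n. \tag{11}
$$

If $\mu\le100\Delta$, then (11) is immediate.

At any point of $E$, some branch $i$ has at least half of its networks wrong. At least a quarter of the networks in the other two branches are then also wrong. By Markov's inequality, $\nu(E)$ is at most $12$ times the right side of (11). This is at most $C_1\Delta/n$ for large $C_1$, and the failure probabilities sum to at most $\rho$.

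Finally, take $S'=\emptyset$. There are $n^{\log_43}$ networks, and their plurality vote is correct outside $E$. ∎

## E Proof of Theorem 3

We use the standard argument of Ehrenfeucht et al. (1989). Suppose $N\ge2$ inputs each have two candidate labels, and all $2^N$ choices are realizable with margin $\gamma$. Give $N-1$ inputs mass $p=1/(2\max\{n,N\})$ each, give the last input the remaining mass, and choose the labels uniformly. Every learner errs with probability at least $1/2$ on an unseen input. Its expected error is therefore at least

$$
\tfrac12(N-1)p(1-p)^n\ge\tfrac1{16}\min\{1,N/n\}.
$$

It remains to construct such inputs, which we pad with zeros as needed. Say that a function on a finite input set has *cost* at most $A$ if it equals $\sum_ju_j\sigma(g_j^\top x)$ there, with $\sum_j\|u_j\|_2\le A$ and $\|g_j\|_1\le b_1$. An $\mathbb R^c$-valued function of cost at most $\Sigma_wa_1$ equals $w^\top\psi$ for some $\psi\in\mathcal N(a_1,b_1)$.

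In all three constructions the correct score is $2\gamma$ and all other scores are nonpositive. They therefore also satisfy the common-threshold form of the margin condition in Nitanda and Suzuki (2020).

**(a)** Choose $u\in(0,b_1\Lambda/\sqrt2]$ such that $|\sigma(v)-\sigma(0)|\ge|\sigma'(0)|v/2$ on $[0,u]$. Put $\theta=4/(|\sigma'(0)|u)$ and $k=\lfloor\log_2c\rfloor-1$. Index $2^{k+1}$ of the labels by $(v,\epsilon)\in\{0,1\}^k\times\{0,1\}$. For an integer $s$ chosen below, take the inputs

$$
x_{z,j}=\frac u{b_1}\Big(\frac z{\sqrt k},\ \frac{1-z}{\sqrt k},\ \mathbf 1_j\Big)\in\mathcal X,\qquad z\in\{0,1\}^k,\ j\in[s].
$$

The first two blocks are omitted if $k=0$.

Each coordinate takes only two values, one of which is zero. Subtracting the constant neuron $\sigma(0)$ from a single-coordinate neuron shows that $z_l$ and $1-z_l$ have cost at most $\theta\sqrt k$. Likewise, each indicator $\mathbb I[j=j']$ has cost at most $\theta$.

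Given $\omega:\{0,1\}^k\times[s]\to\{0,1\}$, define

$$
f_{(v,\epsilon)}(x_{z,j})=2\gamma\Big(\mathbb I[\omega(v,j)=\epsilon]-\sum_{l=1}^k\big((1-v_l)z_l+v_l(1-z_l)\big)\Big),
$$

and give unused labels score $0$. The sum is the Hamming distance between $v$ and $z$. So the label $(z,\omega(z,j))$ scores $2\gamma$, and all others score at most $0$.

The function $f$ is a combination of the $s+2k$ scalar functions above, with coefficient vectors of norm at most $2\gamma\sqrt c$. Its cost is at most $2\gamma\sqrt c\,\theta(s+2k^{3/2})$.

Put $A=\Sigma_wa_1/(2\theta\gamma\sqrt c)$ and $s=\lfloor A/2\rfloor$. For small $\kappa$, the hypothesis gives $A\ge\max\{4,4k^{3/2}\}$. The cost is then at most $\Sigma_wa_1$. The number of inputs is $2^ks\ge cA/16\ge\kappa\sqrt c/\gamma$.

**Common construction for (b) and (c).** Take $x_z=(\Lambda/\sqrt2)(z/\sqrt k,1)$ for $z\in\{0,1\}^k$, and put $t_J=\sum_{l\in J}z_l$ for $J\subseteq[k]$. The function $\alpha t_J+\beta$ equals $g^\top x_z$ with $\|g\|_1\le b_1$ provided that

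$$
\sqrt2\big(|\alpha|k^{3/2}+|\beta|\big)\le R=b_1\Lambda. \tag{12}
$$

Suppose every parity $(-1)^{t_J}$ has cost at most $\theta_k$. By Parseval's identity and Cauchy–Schwarz, every $\omega:\{0,1\}^k\to\{\pm1\}$ has cost at most $2^{k/2}\theta_k$. Hence $f=2\gamma(\omega,-\omega)$ is admissible for every $\omega$ whenever

$$
2\sqrt2\,\gamma\,2^{k/2}\theta_k\le\Sigma_wa_1. \tag{13}
$$

**(b)** For $t\in\{0,\dots,k\}$,

$$
(-1)^t=(t+1)_+-3t_++4\sum_{j=1}^{k-1}(-1)^{j+1}(t-j)_+ .
$$

Put $h=\min\{1,R\}/(3k^{3/2})$. For $-1\le j\le k-1$, the preactivation $h(t_J-j)$ satisfies (12) and lies in $[-1,1]$. Thus we may take $\theta_k=4k/h=O(k^{5/2})$. The largest $k$ satisfying (13) has $2^k\ge\kappa\gamma^{-2}/\log^5(1/\gamma)$.

**(c)** Let $\sigma(u)=\sum_{m\ge1}e^{-m}\cos(mu)$. We have $\sum_mme^{-m}<1$. For $j\ge2$,

$$
\sum_mm^je^{-m}\le2^jj!\sum_me^{-m/2}\le j!\,8^{j-1}.
$$

So Assumption 1 holds with $\tau=8$. By orthogonality, for every integer $m\ge1$,

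$$
(-1)^{t_J}=\frac{e^m}\pi\int_{-\pi}^\pi\sigma(\pi t_J/m+\beta)\cos(m\beta)\,d\beta .
$$

Take $k=\lfloor(R/36)^2\rfloor$ and $m=\lceil9k^{3/2}/R\rceil\le k/4+1$. Then (12) holds throughout the integral. On a finite input set, Carathéodory's theorem replaces the integral by a finite sum, so we may take $\theta_k=2e^m$.

Choose $\gamma$ to give equality in (13). The number of inputs then satisfies

$$
2^k=\frac{\Sigma_wa_1}\gamma\cdot\frac{2^{k/2}e^{-m}}{4\sqrt2}\ge\frac{\Sigma_wa_1}{16\gamma}\,e^{0.09k}.\qquad∎
$$
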